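\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{Kennedy-O'Hagan prediction from gridded data with correlated errors:
a sharp threshold for consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration model of Kennedy and O'Hagan (2001) treats the measurement errors as independent. Tuo and Wu (2018) study the consistency of its predictor under this assumption, and argue that a smaller discrepancy leads to a smaller prediction error. We determine what the fully Bayesian predictor does when the errors are in fact correlated. We consider cheap computer code, a regular grid in any dimension, a discrepancy in a Sobolev space, a Mat\'ern prior with fixed smoothness and diffuse hyper-priors, and stationary Gaussian errors with short memory. There is an explicit threshold for the $L_2$ distance between the computer model and the true process. Above the threshold, apart from one borderline case, the predictor converges at the rate that is optimal for independent errors. Below it, the predictor is inconsistent. For weak positive autoregressive correlation the threshold is positive and finite, so improving the computer model can destroy consistency. Randomizing the run order restores the optimal rate for imperfect computer models.
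\end{abstract}

\section{Introduction}

Computer models rarely reproduce a physical system exactly, even at the best values of their parameters. The method of Kennedy and O'Hagan (2001), abbreviated as KO, therefore uses physical data both to estimate the \textit{calibration parameters} and to learn a \textit{discrepancy function}. The two tasks have different reputations. Tuo and Wu (2016) show that the KO estimate of the parameters need not converge to the value that is best in $L_2$. In contrast, Tuo and Wu (2018) find that the KO predictor is robust. Their error bounds improve as the discrepancy shrinks, which supports the natural belief that a better computer model gives better predictions.

In that analysis the errors are absent or independent, and the hyper-parameters are prescribed or confined to a compact set. The fully Bayesian procedure is left as an open problem. In applications the hyper-parameters are learned from the data, and measurements taken at neighboring times or places often have correlated errors. The Gaussian process can then be used to describe either the discrepancy or the errors. The reliability of KO prediction depends on which of the two the likelihood prefers.

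This paper answers that question for cheap code, a Mat\'ern prior of fixed smoothness with diffuse hyper-priors, a discrepancy of Sobolev smoothness, and short-memory stationary Gaussian errors on a regular grid. Let $\Delta$ be the smallest squared $L_2$ distance between the computer model and the true process. We give a formula for a threshold $\Delta_*\in[0,\infty]$, which depends only on the spectrum of the errors and the kernel family.
\begin{itemize}
\item If $\Delta>\Delta_*$, then, apart from one borderline case, the fully Bayesian predictor attains the optimal nonparametric rate, although its likelihood is wrong.
\item If $\Delta<\Delta_*$, the predictor is inconsistent. If also $\Delta_*<\infty$, the calibration is $L_2$-consistent, so the two reputations are reversed.
\end{itemize}
Every positive autoregressive correlation makes $\Delta_*$ positive. Thus the same data can yield optimal predictions with no computer model and inconsistent predictions with a nearly perfect one. We also determine how far two safeguards help: bounding the scale parameter, and randomizing the run order.

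Among earlier results, Tuo, Wang and Wu (2020) treat a fixed kernel with independent errors. Teckentrup (2020) and Kejzlar et al.\ (2021) allow estimated hyper-parameters in a compact set. Szab\'o, van der Vaart and van Zanten (2013) prove that estimating the scale of a Gaussian prior gives adaptive rates in the white noise model. Unequal error variances are considered by Sung, Barber and Walker (2022) for calibration, and by Gr\"unwald and van Ommen (2017), who demonstrate Bayesian inconsistency empirically in linear models.

The closest work is on the choice of smoothing parameters. It is well known that positive correlation can make cross-validation overfit; see Altman (1990), Hart (1991) and the survey of Opsomer, Wang and Yang (2001). Krivobokova and Kauermann (2007) find that likelihood-based selection for penalized splines tolerates a moderately misspecified correlation. We are not aware of an earlier exact condition for the consistency of such a procedure, or of a critical size for the discrepancy. Our first-order analysis uses the likelihood approximation of Whittle (1954). That approximation cannot distinguish among the consistent fits, so the rate requires a second analysis on the scale of the effective degrees of freedom.

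Section \ref{Sec:KO} describes the predictor and the errors. The results are stated in Section \ref{Sec:Theory} and discussed in Section \ref{Sec:Disc}. Appendix \ref{App} contains the proofs.

\section{Review on the Kennedy-O'Hagan Method}\label{Sec:KO}

Let $\Omega=[0,1]^d$. The physical experiment is a full factorial design with $m$ levels and $n=m^d$ runs,
\begin{equation*}
y_j^p=\zeta(x_j)+e_j,\qquad x_j=\frac{j-(1/2,\ldots,1/2)}{m},\qquad j\in\{1,\ldots,m\}^d .
\end{equation*}
The \textit{true process} $\zeta$ is a fixed function, and the computer output $y^s(x,\theta)$, $\theta\in\Theta$, can be evaluated at no cost. We write
\begin{equation*}
\epsilon_\theta=\zeta-y^s(\cdot,\theta),\qquad \Delta(\theta)=\|\epsilon_\theta\|_{L_2(\Omega)}^2,\qquad \Delta=\min_{\theta\in\Theta}\Delta(\theta).
\end{equation*}
For a function $u$, let $u(\mathbf{x})$ be the vector of its values on the design, and let $\|u\|_n^2=\|u(\mathbf{x})\|^2/n$.

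\subsection{The Fully Bayesian Predictor}

The KO method postulates that $\zeta=y^s(\cdot,\theta)+\delta$, that the $e_j$ are independent $N(0,\sigma^2)$, and that $\delta$ is a centered Gaussian process with covariance $\tau^2\Phi(\gamma(x-x'))$. We take the Mat\'ern kernel
\begin{equation*}
\Phi(x)=\frac{\|x\|^\upsilon K_\upsilon(\|x\|)}{\Gamma(\upsilon)2^{\upsilon-1}},\qquad
\int_{\mathbb{R}^d}\Phi(x)e^{-i\omega\cdot x}dx=c_\upsilon(1+\|\omega\|^2)^{-\mu},\qquad \mu=\upsilon+d/2,
\end{equation*}
with $\upsilon>0$ fixed. Put $\psi=(\theta,\sigma^2,\tau^2,\gamma)$, $r=\tau^2/\sigma^2$, $\Sigma_\gamma=(\Phi(\gamma(x_j-x_l)))_{jl}$ and
\begin{equation*}
R=(I+r\Sigma_\gamma)^{-1},\qquad D=\log\det(I+r\Sigma_\gamma),\qquad z=\mathbf{y}^p-y^s(\mathbf{x},\theta).
\end{equation*}
After $\delta$ is integrated out, the posterior distribution $\Pi$ of $\psi$ is proportional to the prior times $e^{-n\ell/2}$, where
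\begin{equation}\label{lik}
\ell(\psi)=\log\sigma^2+\frac{D}{n}+\frac{z^\T Rz}{n\sigma^2}-1 .
\end{equation}
The KO predictor is the posterior mean $\hat\zeta=\int\hat\zeta_\psi\,d\Pi(\psi)$, with
\begin{equation*}
\hat\zeta_\psi=y^s(\cdot,\theta)+\hat\delta_\psi,\qquad \hat\delta_\psi(x)=r\sum_j(Rz)_j\Phi(\gamma(x-x_j)).
\end{equation*}
We use the following assumptions.
\begin{enumerate}
\item[(A1)] $\Theta$ is a compact subset of a Euclidean space, $y^s$ is Lipschitz in $\theta$ uniformly in $x$, and $\sup_\theta\|\epsilon_\theta\|_{H^\beta(\Omega)}<\infty$ for some $\beta\in(d/2,\mu]$.
\item[(A2)] The four components of $\psi$ have independent proper priors. The prior of $\theta$ has support $\Theta$. The priors of $\sigma^2$ and $\tau^2$ have densities with $\pi(t)\geq c\exp(-C/t-C\log^2t)$ for all $t>0$ and some $c,C>0$.
\item[(A3)] The prior of $\gamma$ has a density with the same lower bound.
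\end{enumerate}
Inverse gamma, log-normal and half-Cauchy priors are covered. The method does not use the value of $\beta$.

\subsection{The Actual Errors}

We evaluate $\hat\zeta$ in three situations. Each has an associated spectral density $f$ on $[-\pi,\pi]^d$ and an error variance $\sigma_0^2>0$.
\begin{enumerate}
\item[(I)] \textit{Spatial correlation.} The $e_j$ come from a centered stationary Gaussian field on $\mathbb{Z}^d$ with absolutely summable autocovariances $c(j)$. Here $f(\omega)=\sum_jc(j)e^{ij\cdot\omega}$ and $\sigma_0^2=c(0)$.
\item[(II)] \textit{Serial correlation.} The runs are made in standard order, with the first factor changing fastest. The error of the $t$th run is $\xi_t$, a centered stationary Gaussian series with absolutely summable autocovariances $c(t)$. Here $f(\omega)=\sum_tc(t)e^{it\omega_1}$ and $\sigma_0^2=c(0)$.
\item[(III)] \textit{Randomized run order.} The runs are made in a uniformly random order. Their errors $\xi_1,\ldots,\xi_n$ are arbitrary fixed numbers such that $n^{-1}\sum\xi_t^2\to\sigma_0^2$ and, for large $n$, $\max|\xi_t|\leq\log n$ and $|\sum\xi_t|\leq\sqrt n\log n$. Here $f\equiv\sigma_0^2$.
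\end{enumerate}
In all three situations $\zeta$ can be estimated well. By Lemma \ref{L:L2} in the Appendix, $\hat\zeta_\psi$ with suitably prescribed hyper-parameters has $L_2$ error $O_p(n^{-\beta/(2\beta+d)})$. This rate is optimal for independent errors (Stone, 1982), and we call it the \textit{optimal rate}. Any failure of $\hat\zeta$ is therefore caused by learning the hyper-parameters.

\section{Theoretical Studies}\label{Sec:Theory}

The proofs of the results in this section are in Appendix \ref{App}.

\subsection{A Frequency Domain Perspective}

Let $\av{q}$ denote the average of a function $q$ over $[-\pi,\pi]^d$, so that $\av f=\sigma_0^2$. We express the hyper-parameters in units of the grid spacing by setting $g=\gamma/m$ and $h^{2\mu}=c_\upsilon rg^{2\upsilon}$. By the Poisson summation formula, $r\Sigma_\gamma$ is the covariance matrix of a lattice field with spectral density
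\begin{equation}\label{lambda}
\lambda(\omega)=r\sum_{j\in\mathbb{Z}^d}\Phi(gj)e^{ij\cdot\omega}=h^{2\mu}\sum_{l\in\mathbb{Z}^d}\left(g^2+\|\omega+2\pi l\|^2\right)^{-\mu}.
\end{equation}
Define
\begin{equation*}
W(\omega)=\frac{\exp\av{\log(1+\lambda)}}{1+\lambda(\omega)},\qquad M=\av{Wf}+W(0)\Delta(\theta).
\end{equation*}
The last expression in (\ref{lambda}) also defines $W$ for $g=0$, and then $W(0)=0$. The two quantities that govern the predictor are
\begin{equation}\label{threshold}
\Delta_*=\sup_{h>0,\ g>0}\frac{\sigma_0^2-\av{Wf}}{W(0)},\qquad
\chi=\sup_{h>0,\ g=0}\frac{\av{W(1-f/\sigma_0^2)}}{\av W-1}.
\end{equation}
Both depend only on $f$, $\upsilon$ and $d$. Letting $h\to0$ shows that $\Delta_*\geq0$. Let $M_*$ be the infimum of $M$ over $\theta\in\Theta$ and $h,g>0$. Then $\Delta<\Delta_*$ if and only if $M_*<\sigma_0^2$.

\begin{theorem}\label{T:main}
Assume (A1)--(A3), and let the errors be as in (I), (II) or (III).
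\begin{enumerate}[(a)]
\item If $\Delta>\Delta_*$ and $\chi\neq1$, then
\begin{equation*}
\|\hat\zeta-\zeta\|_{L_2(\Omega)}=O_p\big(n^{-\frac{\beta}{2\beta+d}}\big),
\end{equation*}
and the posterior of $\sigma^2$ concentrates at $\sigma_0^2$.
\item If $\Delta<\Delta_*$, there is a constant $c>0$ such that
\begin{equation*}
P\big(\|\hat\zeta-\zeta\|_{L_2(\Omega)}\geq c\big)\to1 .
\end{equation*}
Moreover, $\|\hat\zeta-\zeta\|_n\geq\sigma_0-\sqrt{M_*}-o_p(1)$, and $\Pi(\sigma^2\leq M_*+\eta)\to1$ in probability for every $\eta>0$.
\item If $\Delta<\Delta_*<\infty$, then $\Pi(\Delta(\theta)\leq\Delta+\eta)\to1$ in probability for every $\eta>0$.
\end{enumerate}
The statements about $\hat\zeta$ also hold for the plug-in predictor $\hat\zeta_{\hat\psi}$, where $\hat\psi$ is any estimate whose likelihood is at least half of the supremum.
\end{theorem}

The criterion has a simple interpretation when $d=1$. Then $W$ is the squared gain of the filter that produces the one-step forecast errors of the working model, and $M$ is the mean squared error of these forecasts. A consistent fit averages over many neighbors and has forecast error $\sigma_0^2$. A fit with a short correlation length forecasts part of the next measurement error, but it pays $W(0)\Delta(\theta)$ for the part of the discrepancy that it misses. The likelihood prefers the second fit when the discrepancy is small enough. Because the payment is proportional to the squared $L_2$ norm, the calibration then becomes $L_2$-consistent in the sense of Tuo and Wu (2016).

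\subsection{The Size of the Threshold}

Let $\rho=f(0)/\sigma_0^2$ be the sum of all autocorrelations, including lag zero.

\begin{theorem}\label{T:size}
The quantities in (\ref{threshold}) have the following properties.
\begin{enumerate}[(a)]
\item If $\chi<1$ then $\Delta_*<\infty$, and if $\chi>1$ then $\Delta_*=\infty$. Moreover $\chi\geq(\rho-1)d/(2\upsilon)$, so $\Delta_*=\infty$ whenever $\rho>1+2\upsilon/d$.
\item If $f$ is a nondecreasing function of each of $|\omega_1|,\ldots,|\omega_d|$, in particular if it is constant, then $\Delta_*=0$ and $\chi\leq0$.
\item If the nearest-neighbor covariances have a positive sum, that is, $\sum_{i=1}^d\av{f\cos\omega_i}>0$, then $\Delta_*>0$.
\item Let $\eta=\sup|f/\sigma_0^2-1|$. There are constants $\eta_0,C>0$, depending only on $\upsilon$ and $d$, such that $\eta\leq\eta_0$ implies $\chi<1$ and $\Delta_*\leq C\eta^2\sigma_0^2$.
\end{enumerate}
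\end{theorem}

Suppose that the correlation is positive as in (c) and weak as in (d), and fix $\zeta\in H^\beta(\Omega)$ with $\|\zeta\|_{L_2(\Omega)}^2>\Delta_*$. With $y^s\equiv0$, the KO predictor is ordinary Gaussian process regression, and it attains the optimal rate. With any computer model that satisfies (A1) and has $\Delta<\Delta_*$, including an exact one, it is inconsistent.

For autoregressive errors and the exponential kernel the boundary has a closed form.

\begin{corollary}\label{C:AR}
Assume (A1)--(A3) and (II), with $c(t)=\sigma_0^2\phi^{|t|}$ and $|\phi|<1$.
\begin{enumerate}[(a)]
\item $\Delta_*>0$ if and only if $\phi>0$. If $\phi>\upsilon/(\upsilon+d)$, the predictor is inconsistent whatever the value of $\Delta$.
\item Let $d=1$, $\upsilon=1/2$ and $\Delta>0$, and put $a=\min(1,\sqrt\Delta/\sigma_0)$. The predictor attains the optimal rate if
\begin{equation*}
\phi<\frac{a}{1+a+a^2},
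\end{equation*}
and it is inconsistent if the reverse strict inequality holds.
\end{enumerate}
\end{corollary}

For example, if the root mean square discrepancy in (b) is one tenth of the error standard deviation, a correlation of $0.1$ already causes inconsistency. The limiting value $1/3$ is the correlation above which an exponentially weighted moving average forecasts an autoregressive series better than its mean does (Cox, 1961).

\subsection{Two Safeguards}

Tuo and Wu (2018) fix $\gamma$ or keep it in a compact interval for technical reasons. With correlated errors this restriction changes the answer, because it removes the dependence on $\Delta$.

\begin{theorem}\label{T:bounded}
Assume (A1) and (A2), and let the errors be as in (I), (II) or (III). Let the prior of $\gamma$ be any distribution on an interval $[\gamma_1,\gamma_2]\subset(0,\infty)$, possibly a point mass. For every $\Delta\geq0$ the following holds. If $\chi<1$, then $\|\hat\zeta-\zeta\|_{L_2(\Omega)}=O_p(n^{-\beta/(2\beta+d)})$. If $\chi>1$, then $P(\|\hat\zeta-\zeta\|_{L_2(\Omega)}\geq c)\to1$ for some $c>0$.
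\end{theorem}

With $\gamma$ fixed and $y^s\equiv0$, this is Mat\'ern kernel ridge regression with a smoothing parameter learned from the likelihood. For this smoother, Theorem \ref{T:bounded} gives the exact extent of the kind of robustness reported by Krivobokova and Kauermann (2007).

The second safeguard changes the experiment and leaves the analysis alone. It follows at once from Theorems \ref{T:main}(a) and \ref{T:size}(b).

\begin{corollary}\label{C:random}
Assume (A1)--(A3) and $\Delta>0$. Under the randomized run order (III), the KO predictor attains the optimal rate.
\end{corollary}

Almost every path of the series in (II) satisfies the conditions of (III), by the ergodic theorem and the Borel--Cantelli lemma. Hence randomization repairs the failure under any such serial correlation, however strong. It also covers deterministic disturbances, such as a bounded drift with average zero.

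\section{Discussions}\label{Sec:Disc}

We have shown that, on a grid, the fully Bayesian KO predictor is either rate-optimal or inconsistent, except possibly when $\Delta=\Delta_*$ or $\chi=1$. We have not settled these two cases. A large discrepancy protects the predictor because it keeps the Gaussian process occupied. As the computer model improves, this protection is lost and the assumption of independent errors becomes more important.

The proof suggests a diagnostic. In the consistent phase $\gamma/m\to0$ and the effective degrees of freedom are $o(n)$. A fitted correlation length of a few grid spacings is therefore a warning that the estimated discrepancy may consist of measurement error. When the run order is under the experimenter's control, it should be randomized. Otherwise, bounding $\gamma$ is enough if $\chi<1$ but not if $\chi>1$.

Our analysis is restricted to cheap code, regular grids, a fixed Mat\'ern smoothness and correlation on the scale of the grid spacing. For scattered designs the averages in (\ref{threshold}) would have to be replaced by limits of random matrices. An emulator would add a second Gaussian process that may also absorb the errors. These extensions need further work.

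\appendix
\section{Technical Proofs}\label{App}

Constants $c,C$ do not depend on $n$ or $\psi$, and ``w.h.p.'' means with probability tending to one. We fix an integer $k>\mu$ and put
\begin{gather*}
H=I-R,\qquad Q=\epsilon_\theta(\mathbf{x})^\T R\,\epsilon_\theta(\mathbf{x}),\qquad N=nh^d,\qquad N_*=n^{d/(2\beta+d)},\qquad L=\log^5n,\\
\alpha=\frac{d}{2\mu},\qquad \kappa=(2\pi)^{-d}\int_{\mathbb{R}^d}\frac{d\omega}{1+\|\omega\|^{2\mu}},\qquad \Psi(t)=t-1-\log t .
\end{gather*}
Note that $N=(c_\upsilon nr\gamma^{2\upsilon})^\alpha$. With $M_n=n^{-1}e^{D/n}z^\T Rz$, formula (\ref{lik}) becomes
\begin{equation}\label{profile}
\ell=\log M_n+\Psi\big(z^\T Rz/(n\sigma^2)\big)\geq\log M_n .
\end{equation}

For a vector $w$ indexed by the grid, let $\tilde w(\omega)=\sum_jw_je^{ij\cdot\omega}$. For a bounded even function $q$, let $T(q)$ be the symmetric Toeplitz matrix with $w^\T T(q)w=\av{q|\tilde w|^2}$. Then $R=T(1+\lambda)^{-1}$. We have
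\begin{equation}\label{toeplitz}
v^\T Rv=\max_w\big\{2w^\T v-\av{(1+\lambda)|\tilde w|^2}\big\},\qquad R\preceq T\Big(\frac1{1+\lambda}\Big),\qquad D\geq n\av{\log(1+\lambda)} .
\end{equation}
The second relation follows from the first by maximizing at each frequency. For the third, apply Jensen's inequality to each eigenvalue $\av{(1+\lambda)|\tilde w_i|^2}$, and use $\sum_i|\tilde w_i|^2=n$ for the orthonormal eigenvectors $w_i$.

\subsection{Auxiliary Results}

The first lemma contains everything that we use about the errors.

\begin{lemma}\label{L:noise}
In each of (I)--(III), the following hold for large $n$, uniformly over vectors $w$, symmetric matrices $0\preceq A\preceq I$ and even functions $0\leq q\leq1$:
\begin{gather}
P(|w^\T e|>L\|w\|)\leq 2e^{-\log^2n},\label{E1}\\
E(e^\T Ae)\leq C\tr A+L,\qquad \operatorname{Var}(e^\T Ae)\leq L\tr A,\label{E2}\\
|E(e^\T T(q)e)-n\av{qf}|\leq o(1)\,n\av q+L.\label{E3}
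\end{gather}
\end{lemma}

\begin{proof}
In (I) and (II), $e$ is Gaussian and its covariance matrix has bounded norm, which gives (\ref{E1}) and (\ref{E2}). All entries of $T(q)$ are bounded by $\av q$. In (I), the displacement $j$ occurs $\prod_i(m-|j_i|)_+$ times in the grid. In (II), at most $n$ pairs of runs have time lag $t$, and $n(1-|t|/m)_+$ of them have displacement $(t,0,\ldots,0)$. In both cases (\ref{E3}) follows from the summability of the autocovariances.

In (III), $E(ee^\T)$ is $(\sigma_0^2+o(1))I$ plus a matrix of rank at most one and norm $O(\log^2n)$. This gives both statements about means. The random transposition walk has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). That is, any function $Z$ of a uniform permutation satisfies $\operatorname{Var}Z\leq(4n)^{-1}\sum_{i,j}E(Z^{ij}-Z)^2$, where $Z^{ij}$ is its value after positions $i$ and $j$ are exchanged. For $Z=e^\T Ae$,
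\begin{equation*}
|Z^{ij}-Z|\leq4\log n\,|(Ae)_i-(Ae)_j|+8\log^2n\,(A_{ii}+A_{jj}).
\end{equation*}
Hence $\operatorname{Var}Z\leq C\log^2n\,E\|Ae\|^2+C\log^4n\tr A\leq C\log^4n\tr A$.

For (\ref{E1}), number the sites from $1$ to $n$ and reveal the errors in turn. The $i$th martingale increment of $w^\T e$ is $(w_i-\bar w_i)\{e_i-E(e_i\mid e_1,\ldots,e_{i-1})\}$, where $\bar w_i$ is the average of $w_{i+1},\ldots,w_n$ and $\bar w_n=0$. Hardy's inequality gives $\sum\bar w_i^2\leq4\|w\|^2$. Since $|E(w^\T e)|\leq\|w\|\log n$, Azuma's inequality completes the proof.
\end{proof}

Next we compactify the family of functions $W$. Let $\omega_0=(\pi,\ldots,\pi)$, and replace $h$ by the coordinate $t=\lambda(\omega_0)/(1+\lambda(\omega_0))$. In the square $\{(t,g)\}=[0,1]\times[0,\infty]$, we call $(0,0)$ the \textit{corner} and $\{g=0,t>0\}$ the \textit{edge}. Approaching the corner means that $h\to0$ and $g\to0$.

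\begin{lemma}\label{L:W}
\begin{enumerate}[(a)]
\item The map $(t,g)\mapsto W$ extends continuously, in the supremum norm, to the square without its corner. Throughout, $c\|\omega\|^{2\mu}\leq W\leq C$ and $\av{\log W}=0$. We have $W\equiv1$ for $g=\infty$. On the edge $W(0)=0$ and $\av W>1$. Off the edge $W$ is strictly positive.
\item Suppose that $h\to0$ and $g/h\to0$. Then $\av{\log(1+\lambda)}\sim\kappa h^d/\alpha$ and $\av{|W-1|}=O(h^d)$. For continuous $q$,
\begin{equation*}
\Big\langle\frac{q\lambda}{1+\lambda}\Big\rangle=\kappa h^d\{q(0)+o(1)\},\qquad
\av{Wq}=\av q+\kappa h^d\{\av q/\alpha-q(0)+o(1)\}.
\end{equation*}
\item Any sequence with $W(0)\to0$ has a subsequence that either converges to a point of the edge or is as in (b).
\end{enumerate}
\end{lemma}

\begin{proof}
The function $B=\lambda(\omega_0)/\lambda(\omega)$ does not depend on $h$. The two expressions in (\ref{lambda}) show that it is jointly continuous in $g\in[0,\infty]$ and $\omega$, equals one for $g=\infty$, vanishes only at $(g,\omega)=(0,0)$, and satisfies $c\|\omega\|^{2\mu}\leq B\leq C$. Now $W$ is proportional to $B/\{(1-t)B+t\}$. This ratio lies between $\min(1,B)$ and $\max(1,B)$ and is jointly continuous away from the corner. The normalizing factor is continuous by dominated convergence, and it is bounded away from zero and infinity. Jensen's inequality gives $\av W>1$ unless $W\equiv1$. This proves (a).

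Uniformly on $[-\pi,\pi]^d$,
\begin{equation}\label{alias}
\lambda(\omega)=h^{2\mu}(g^2+\|\omega\|^2)^{-\mu}+O(h^{2\mu}),
\end{equation}
and $h^{2\mu}=o(h^d)$ as $h\to0$. Part (b) follows by rescaling $\omega$ by $h$ and using dominated convergence. Here $(2\pi)^{-d}\int\log(1+\|\omega\|^{-2\mu})d\omega=\kappa/\alpha$, as one sees by differentiating $\int\log(1+v\|\omega\|^{-2\mu})d\omega\propto v^\alpha$ at $v=1$. Part (c) follows from (a), (\ref{alias}) and $W(0)\geq1/(1+\lambda(0))$.
\end{proof}

\begin{lemma}\label{L:whittle}
The following hold uniformly in $\theta$.
\begin{enumerate}[(a)]
\item $M_n\geq M-o_p(1)$, uniformly outside any fixed neighborhood of the corner.
\item Uniformly for $(\sigma^2,h,g)$ in a compact subset of $(0,\infty)^3$,
\begin{equation}\label{upper}
\ell\leq\log M+\Psi\big(\sigma^{-2}Me^{-\av{\log(1+\lambda)}}\big)+o_p(1).
\end{equation}
\end{enumerate}
\end{lemma}

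\begin{proof}
For an even trigonometric polynomial $q$, we claim that
\begin{equation}\label{LLN}
n^{-1}z^\T T(q)z=\av{qf}+q(0)\Delta(\theta)+o_p(1)
\end{equation}
uniformly in $\theta$. Write $z=e+\epsilon_\theta(\mathbf{x})$. The term quadratic in $e$ converges by (\ref{E2}) and (\ref{E3}). The term quadratic in $\epsilon_\theta$ is a finite combination of Riemann sums, and the $\epsilon_\theta$ are bounded and equicontinuous. The cross term tends to zero for each $\theta$ by (\ref{E1}), and its Lipschitz constant in $\theta$ is $O_p(1)$. Since $\|T(q)\|\leq\sup|q|$, (\ref{LLN}) extends uniformly to compact sets of continuous even periodic functions.

For (b), we use Szeg\H{o}'s theorem in $d$ dimensions: $n^{-1}\log\det T(q)\to\av{\log q}$ for continuous $q>0$ (see Tyrtyshnikov, 1996). The convergence is uniform on compact sets of such $q$ by equicontinuity. Combining it with (\ref{LLN}) and the second relation in (\ref{toeplitz}) gives (\ref{upper}).

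For (a), fix $\eta>0$ and a point of the square other than the corner, with function $W_0$. There is an even trigonometric polynomial $q$ such that
\begin{equation}\label{minorant}
0\leq q\leq W\leq q+\eta
\end{equation}
throughout a neighborhood of that point. This is clear if $W_0>0$. Otherwise $W_0(0)=0$. Let $q_0=(\sum_i\sin^2(\omega_i/2))^k$, so that $W\geq cq_0$ for all $W$. The function $(W_0-\eta/2)_+/q_0$ is continuous. Multiplying a sufficiently accurate Fej\'er mean of it by $q_0$ gives (\ref{minorant}) whenever $\sup|W-W_0|\leq\eta/4$.

Let $z'$ be $z$ with its entries set to zero at the sites within $\deg q$ steps of the boundary. Then $w=T(q)z'$ has $\tilde w=q\tilde z'$. By (\ref{toeplitz}) and (\ref{minorant}),
\begin{align*}
nM_n\geq z^\T T(1/W)^{-1}z&\geq2w^\T z-\av{q^2|\tilde z'|^2/W}\\
&\geq z^\T T(q)z-(z-z')^\T T(q)(z-z').
\end{align*}
By (\ref{E2}), $\sup_\theta\|z-z'\|^2=o_p(n)$. Thus (\ref{LLN}) gives $M_n\geq M-C\eta-o_p(1)$ on the neighborhood. A finite cover completes the proof.
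\end{proof}

The next two lemmas describe the likelihood near the corner. For fixed $h$, the matrix $H$ increases as $g\downarrow0$ to a limit $H_h\preceq I$, and $H_h$ is increasing in $h$. Let $\lambda_0$ be $\lambda$ at $g=0$, and put $p_*=\lambda_0/(1+\lambda_0)$. By (\ref{toeplitz}), $H_h\succeq T(p_*)$.

\begin{lemma}\label{L:trace}
\begin{enumerate}[(a)]
\item $\tr H_h\leq C(N+1)$. If $\gamma$ is bounded away from zero, then $\tr H\leq CN$ and $D\leq CN$.
\item For fixed $h$, $n^{-1}\tr H_h\to\av{p_*}$.
\item For every $\eta>0$, $\tr\{H_h-T(p_*)\}\leq\eta N$ if $h$ is small enough and $N$ is large enough.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a trigonometric polynomial $p=\sum_lp_le^{il\cdot\omega}$ with real coefficients \textit{admissible} at the site $j$ if $j+l$ is a site whenever $p_l\neq0$. In (\ref{toeplitz}), take $v$ to be the $j$th unit vector and $\tilde w=e^{ij\cdot\omega}(1-p)$. This gives
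\begin{equation}\label{filter}
(H_h)_{jj}\leq\av{|p|^2}+\av{|1-p|^2\lambda_0}=\av{p_*}+\av{|p-p_*|^2(1+\lambda_0)} .
\end{equation}
For an integer $a\geq1$, let $b$ be the average of $e^{il\cdot\omega}$ over $l\in\{0,\ldots,a-1\}^d$. We have $\av{|b|^2}=a^{-d}$, $|1-b|\leq C\min(1,a\|\omega\|)$ and $\lambda_0\leq Ch^{2\mu}\|\omega\|^{-2\mu}$. Therefore
\begin{equation}\label{box}
\av{|1-(1-b)^k|^2}\leq Ca^{-d},\qquad \av{|1-b|^{2k}\lambda_0}\leq Ch^{2\mu}a^{2\mu-d}.
\end{equation}

Suppose that $4k/m\leq h\leq1$, and take $a=\lceil1/h\rceil$. At any site, $p=1-(1-b)^k$ is admissible after suitable reflections of the coordinates. Hence $(H_h)_{jj}\leq Ch^d$. Smaller $h$ are handled by monotonicity and larger $h$ by $\tr H_h\leq n$, so $\tr H_h\leq C(N+1)$. If $\gamma$ is bounded away from zero, we also have $\tr H\leq nr\leq CN^{1/\alpha}$, and thus $\tr H\leq CN$. The bound on $D$ follows from the identity
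\begin{equation}\label{integral}
D=2\mu\int_0^h\tr H(h',g)\,\frac{dh'}{h'} .
\end{equation}

For (b) and (c), let $p_1$ be a Fej\'er mean of $p_*$ and let $\iota=\sup|p_1-p_*|$. Since $p_1\geq0$ and $\av{p_1}=\av{p_*}$, we have $\av{|p_1-p_*|^2}\leq2\iota\av{p_*}$. Take $p=1-(1-p_1)(1-b)^k$. Then
\begin{equation*}
p-p_*=(1-p_*)\{1-(1-b)^k\}+(p_1-p_*)(1-b)^k .
\end{equation*}
Because $(1-p_*)^2(1+\lambda_0)\leq1$, (\ref{box}) shows that the last term of (\ref{filter}) is at most
\begin{equation}\label{excess}
C\big(a^{-d}+\iota\av{p_*}+\iota^2h^{2\mu}a^{2\mu-d}\big).
\end{equation}
For fixed $h$, this can be made arbitrarily small by choosing first $a$ and then the degree of $p_1$. The resulting $p$ is admissible at all but $o(n)$ sites. Together with $H_h\succeq T(p_*)$, this proves (b).

By (\ref{alias}), $p_*$ is within $O(h^{2\mu})$ of $(1+\|\omega/h\|^{2\mu})^{-1}$, whose periodic extension is bounded by one and has Lipschitz constant $C/h$. So $\iota$ is arbitrarily small if $p_1$ has degree $\lceil A'/h\rceil$ with $A'$ large and $h$ small. Take $a=\lceil A/h\rceil$ with $A$ large, and then take $A'$ large. For small $h$, (\ref{excess}) is then at most $\eta h^d/2$. The fraction of sites where $p$ is not admissible is at most $C_\eta/(mh)=C_\eta N^{-1/d}$. At these sites we use $(H_h)_{jj}\leq Ch^d$. This proves (c).
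\end{proof}

\begin{lemma}\label{L:second}
For every $\eta>0$ there is $h_0\in(0,1]$ such that, w.h.p., all $\psi$ with $h\leq h_0$ satisfy
\begin{equation*}
e^\T He\leq(\kappa f(0)+\eta)(N+L^2),\qquad 2|e^\T R\,\epsilon_\theta(\mathbf{x})|\leq Q/2+3L^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $\eta'\in(0,1)$. Apply (\ref{E3}) to $T(p_*)$ and (\ref{E2}) to $H_h-T(p_*)$. By Lemmas \ref{L:W}(b) and \ref{L:trace}(c), $E(e^\T H_he)\leq(\kappa f(0)+\eta')N$ if $h$ is small, $N\geq L^2$ and $n$ is large. The variance is at most $CLN$. Apply Chebyshev's inequality, with deviation $\eta'N$, at the values $N=L^2(1+\eta')^i$, $i\geq0$, in this range. The probabilities sum to $O(1/L)$. The first claim now follows from $H\preceq H_h$ and the monotonicity of $H_h$, if $\eta'$ is small enough.

For the second claim, we show that the matrices $R$ with $h\leq1$ have a $Cn^{-3}$-net, in operator norm, of size polynomial in $n$. Let $A$ be a large constant. For $h\geq n^{-A}$, round $h$ to a geometric grid of ratio $1+n^{-3}$. This changes $R$ by at most $Cn^{-3}$. For each grid value, $R$ is monotone in $g$, so $n^4+1$ values of $g$ suffice to approximate its trace, and hence $R$ itself, within $n^{-3}$.

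For $h<n^{-A}$, let $P_k$ be the orthogonal projection onto the polynomials of degree less than $k$ on the grid. If $P_kw=0$, Taylor's formula gives $|\tilde w(\omega)|\leq C\sqrt n\,(m\|\omega\|)^k\|w\|$. Then
\begin{equation*}
\|Hw\|^2\leq w^\T T(\lambda)w\leq Cn^{2k+1}h^{2\mu}\|w\|^2 .
\end{equation*}
For large $A$ it follows that $\|H-P_kHP_k\|\leq n^{-3}$. The matrices $P_kHP_k$ lie in the unit ball of a space of fixed dimension, so they have a polynomial net.

By (A1), the vectors $R\epsilon_\theta(\mathbf{x})$ therefore have an $n^{-1}$-net of polynomial size. Apply (\ref{E1}) on this net, and use $\|e\|=O_p(\sqrt n)$ and $\|R\epsilon_\theta(\mathbf{x})\|^2\leq Q$. We obtain $|e^\T R\epsilon_\theta(\mathbf{x})|\leq L\sqrt Q+1$ w.h.p., uniformly, which implies the claim.
\end{proof}

Let $\hat\sigma^2=e^\T e/n$, which tends to $\sigma_0^2$ in probability. We have
\begin{equation}\label{expand}
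z^\T Rz=n\hat\sigma^2-e^\T He+2e^\T R\,\epsilon_\theta(\mathbf{x})+Q .
\end{equation}
Thus Lemma \ref{L:second} gives, uniformly for small $h$,
\begin{equation}\label{corner}
M_n\geq\sigma_0^2-Ch^d-o_p(1).
\end{equation}
Also $M\geq c\av{\|\omega\|^{2\mu}f}>0$. By (\ref{corner}) and Lemma \ref{L:whittle}(a), the likelihood is bounded w.h.p., so the posterior is well defined.

It remains to pass from the grid to $\Omega$. Let $|u|_s$ be the Sobolev--Slobodeckij seminorm of order $s>d/2$ on $\Omega$. For large $m$ and $0<a\leq1$,
\begin{align}
\|u\|_{L_2(\Omega)}&\leq C\big(\|u\|_n+m^{-s}|u|_s\big),\label{S1}\\
\|u\|_n&\leq C\big(a^{-d/2}\|u\|_{L_2(\Omega)}+a^{s-d/2}m^{-s}|u|_s\big).\label{S2}
\end{align}
Indeed, on a fixed cube $u$ is uniformly within a constant times its seminorm of a polynomial of degree less than $s$, by the Bramble--Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding. For (\ref{S1}), rescale this fact to cubes containing $\lceil s\rceil^d$ sites, which determine such a polynomial, and sum over a cover with bounded overlap. For (\ref{S2}), use the disjoint cubes of side $a/m$ centered at the sites.

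Extend $\epsilon_\theta$ to $H^\beta(\mathbb{R}^d)$ by a bounded linear operator, and let $u_\theta$ be the result of removing the frequencies above $N_*^{1/d}$. Since $N_*^{-2\beta/d}=N_*/n$, (\ref{S2}) gives
\begin{equation}\label{approx}
\|\epsilon_\theta-u_\theta\|_{L_2(\Omega)}^2+\|\epsilon_\theta-u_\theta\|_n^2+N_*^{-2\mu/d}\|u_\theta\|^2_{H^\mu(\mathbb{R}^d)}\leq CN_*/n .
\end{equation}

\begin{lemma}\label{L:L2}
The following hold w.h.p.
\begin{enumerate}[(a)]
\item For all $\psi$, $\|\hat\zeta_\psi-\zeta\|_n+\|\hat\zeta_\psi-\zeta\|_{L_2(\Omega)}\leq C$ and $m^{-\mu}|\hat\delta_\psi|_\mu\leq C(1+g)^\mu$.
\item Given $C_1$, all $\psi$ with $N+Q\leq C_1N_*$ satisfy $\|\hat\zeta_\psi-\zeta\|^2_{L_2(\Omega)}\leq CN_*/n$.
\item If $\gamma$ is bounded above and $N\geq cN_*$, then $Q\leq CN_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The squared native norm of the kernel $r\Phi(\gamma\,\cdot)$ on $\mathbb{R}^d$ is
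\begin{equation*}
J(u)=\frac{n}{h^{2\mu}(2\pi)^d}\int|\tilde u(\omega)|^2\big(g^2+\|\omega\|^2/m^2\big)^\mu d\omega ,
\end{equation*}
where $\tilde u$ is the Fourier transform (Wendland, 2005, Theorem 10.12). In particular,
\begin{equation}\label{J}
m^{-2\mu}|u|_\mu^2+g^{2\mu}\|u\|^2_{L_2(\Omega)}\leq Ch^{2\mu}J(u)/n .
\end{equation}
By the representer theorem, $v^\T Rv=\min_u\{\|v-u(\mathbf{x})\|^2+J(u)\}$. For $v=z$ the minimizer is $\hat\delta_\psi$, with $\hat\delta_\psi(\mathbf{x})=Hz$ and $J(\hat\delta_\psi)=z^\T HRz$. Taking $v=\epsilon_\theta(\mathbf{x})$ and $u=u_\theta$ proves (c).

Since $\lambda\geq h^{2\mu}(g^2+d\pi^2)^{-\mu}$, we have $h^{2\mu}J(\hat\delta_\psi)\leq(g^2+d\pi^2)^\mu\|z\|^2$. Also $\|Hz\|^2\leq\|z\|^2\leq Cn$ w.h.p. Part (a) now follows from (\ref{J}), together with (\ref{S1}) when $g\leq1$.

In (b) we have $h\to0$, so Lemma \ref{L:second} gives $e^\T He\leq CN_*$. The vector of prediction errors on the grid is $He-R\epsilon_\theta(\mathbf{x})$. Both its squared norm and $J(\hat\delta_\psi)$ are at most $2e^\T He+2Q\leq CN_*$. Apply (\ref{S1}) with $s=\mu$ to $\hat\delta_\psi-u_\theta$, and use (\ref{approx}) and (\ref{J}).
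\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{T:size}]
(a) By Lemma \ref{L:W}(b), the ratio defining $\chi$ tends to $(\rho-1)/(1/\alpha-1)$ as $h\to0$, and $1/\alpha-1=2\upsilon/d$. If $\chi>1$, then $\av{Wf}<\sigma_0^2$ at some point of the edge. Approaching that point shows that $\Delta_*=\infty$. If $\chi<1$, then
\begin{equation}\label{edge}
\rho<1/\alpha,\qquad\text{and}\qquad \av{Wf}/\sigma_0^2-1\geq(1-\chi)(\av W-1)>0\ \text{ on the edge}.
\end{equation}
If $\Delta_*$ were infinite, there would be a sequence with $W(0)\to0$ and $\av{Wf}<\sigma_0^2$. By Lemma \ref{L:W}, this contradicts (\ref{edge}).

(b) The function $(g^2+\|\omega\|^2)^{-\mu}$ is a mixture of the functions $e^{-v\|\omega\|^2}$, $v>0$. A periodized Gaussian density decreases on $[0,\pi]$, by Jacobi's product formula. Hence $W$ is nondecreasing in each $|\omega_i|$. Chebyshev's integral inequality, applied one coordinate at a time, gives $\av{Wf}\geq\sigma_0^2\av W\geq\sigma_0^2$.

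(c) For fixed $g>0$, the derivative of $\av{Wf}$ with respect to $r$ at $r=0$ is
\begin{equation*}
-\sum_{j\neq0}\Phi(gj)\av{f\cos(j\cdot\omega)} .
\end{equation*}
Since $\Phi(x)\sim c\|x\|^{\upsilon-1/2}e^{-\|x\|}$ as $\|x\|\to\infty$, the terms with $\|j\|=1$ dominate for large $g$. The derivative is then negative, so $\av{Wf}<\sigma_0^2$ for small $r$.

(d) By Lemma \ref{L:W}, there are $c_0,C_0>0$ such that $\av{|W-1|}\leq C_0(\av W-1)$ whenever $W(0)\leq c_0$. As $\av{1-f/\sigma_0^2}=0$, it follows that $\chi\leq C_0\eta$. Also
\begin{equation*}
1-\av{Wf}/\sigma_0^2\leq\eta\av{|W-1|}-(\av W-1).
\end{equation*}
For $\eta<1/C_0$ the right side is negative unless $W(0)>c_0$. It is always at most $C\eta^2$, because $\av W-1=\av{\Psi(W)}\geq c\av{(W-1)^2}$. Hence $\Delta_*\leq C\eta^2\sigma_0^2/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
Here $\Delta_*<\infty$ and $\chi\neq1$, so $\chi<1$ and (\ref{edge}) holds. By (\ref{lik}) and (\ref{expand}),
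\begin{equation}\label{G}
G:=n(\ell-\log\hat\sigma^2)=n\Psi(\hat\sigma^2/\sigma^2)+D+\frac{Q+2e^\T R\,\epsilon_\theta(\mathbf{x})-e^\T He}{\sigma^2}.
\end{equation}

\textit{Step 1: a set of high posterior probability.} Let $r_*=N_*^{1/\alpha}/n$. Since $\beta\leq\mu$, we have $1/r_*\leq N_*$. By (A2) and (A3), the set where $\gamma\in[1,2]$, $\tau^2\in[r_*,2r_*]$ and $|\sigma^2-\hat\sigma^2|\leq n^{-1/2}$ has prior mass at least $e^{-CN_*}$ w.h.p. On this set $N$ is of order $N_*$, and Lemmas \ref{L:trace}(a), \ref{L:second} and \ref{L:L2}(c) give $G\leq CN_*$. By Bayes' formula, $\Pi(\mathcal{A})\to1$ in probability for $\mathcal{A}=\{G\leq C'N_*\}$, if $C'$ is large. The estimate $\hat\psi$ also lies in $\mathcal{A}$ w.h.p.

\textit{Step 2: localization at the corner.} By the definition of $\Delta_*$ and continuity, $M\geq\sigma_0^2+(\Delta-\Delta_*)W(0)$. Together with (\ref{edge}), this shows that $M>\sigma_0^2$ for every $\theta$ and every point of the square other than the corner. On $\mathcal{A}$, (\ref{profile}) gives $M_n\leq\sigma_0^2+o_p(1)$. By compactness and Lemma \ref{L:whittle}(a), $\sup_{\mathcal{A}}(h+g)=o_p(1)$.

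\textit{Step 3: the degrees of freedom.} From (\ref{G}) and Lemma \ref{L:second}, uniformly on $\mathcal{A}$,
\begin{equation}\label{Glower}
C'N_*\geq n\Psi(\hat\sigma^2/\sigma^2)+D+\frac{Q/2-\{\kappa f(0)+o_p(1)\}N-CL^2}{\sigma^2}.
\end{equation}
We have $N=o_p(n)$ and $D\geq0$, and $\Psi(t)\sim t$ as $t\to\infty$. So (\ref{Glower}) forces $\sigma^2=\sigma_0^2+o_p(1)$ and $Q=o_p(n)$. On the other hand, $\Delta>0$, and (\ref{alias}) gives
\begin{equation*}
Q\geq\frac{n\Delta/2}{1+\sup\lambda}\geq\frac{cn}{1+(h/g)^{2\mu}} .
\end{equation*}
Hence $g/h=o_p(1)$. By (\ref{toeplitz}) and Lemma \ref{L:W}(b), $D\geq\{\kappa/\alpha-o_p(1)\}N$. Substituting this in (\ref{Glower}) yields
\begin{equation*}
\kappa\{1/\alpha-\rho-o_p(1)\}N+Q/(2\sigma^2)\leq CN_* .
\end{equation*}
Since $\rho<1/\alpha$, we conclude that $N+Q\leq CN_*$ on $\mathcal{A}$ w.h.p. Now apply Lemma \ref{L:L2}(b) on $\mathcal{A}$. On the complement use Lemma \ref{L:L2}(a) and the bound $\Pi(\mathcal{A}^c)\leq e^{-N_*}$, which Step 1 gives w.h.p.\ for large $C'$. As $N_*/n=n^{-2\beta/(2\beta+d)}$, the proof is complete.
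\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(b) and (c)]
Let $0<\eta<(\sigma_0^2-M_*)/3$. Choose $\theta$ and $h,g>0$ with $M<M_*+\eta/2$, and choose $\sigma^2$ so that the $\Psi$ term in (\ref{upper}) vanishes. By Lemma \ref{L:whittle}(b), $\ell\leq\log(M_*+\eta/2)$ w.h.p.\ on a fixed neighborhood of this point in the coordinates $(\theta,\sigma^2,\tau^2,g)$. That neighborhood has prior mass at least $e^{-C\log^2n}$. Therefore the set
\begin{equation*}
\mathcal{B}=\{\ell\leq\log(M_*+\eta)\}
\end{equation*}
has posterior mass tending to one in probability, and it contains $\hat\psi$ w.h.p.

On $\mathcal{B}$ we have $n^{-1}\|\mathbf{y}^p-\hat\zeta_\psi(\mathbf{x})\|^2=n^{-1}z^\T R^2z\leq M_n\leq M_*+\eta$. By convexity and Lemma \ref{L:L2}(a), the same bound holds for $\hat\zeta$ up to $o_p(1)$. Since $\eta$ can be taken arbitrarily small, the triangle inequality gives
\begin{equation}\label{insample}
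\|\hat\zeta-\zeta\|_n\geq\sigma_0-\sqrt{M_*}-o_p(1).
\end{equation}

By (\ref{corner}), $\mathcal{B}$ avoids a fixed neighborhood of the corner w.h.p. Lemma \ref{L:whittle}(a) then shows that, w.h.p.,
\begin{equation}\label{onB}
M\leq M_*+2\eta\quad\text{and}\quad M_n\geq M_*-\eta\quad\text{on }\mathcal{B}.
\end{equation}
Since $M\geq\sigma_0^2$ at $g=\infty$, it follows that $g\leq C$ on $\mathcal{B}$. Let $u$ be the average of $\hat\delta_\psi-u_\theta$ under $\Pi(\cdot\mid\mathcal{B})$, or its value at $\hat\psi$ for the plug-in predictor. By (\ref{approx}) and Lemma \ref{L:L2}(a), $u$ differs from $\hat\zeta-\zeta$ by $o_p(1)$ in both $\|\cdot\|_n$ and $\|\cdot\|_{L_2(\Omega)}$, and $m^{-\mu}|u|_\mu\leq C$. Now (\ref{S2}) gives $\|u\|_n\leq Ca^{-d/2}\|u\|_{L_2(\Omega)}+Ca^\upsilon$. Taking $a$ small and using (\ref{insample}), we obtain $\|\hat\zeta-\zeta\|_{L_2(\Omega)}\geq c$ w.h.p.

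For small $\eta$, (\ref{profile}) and (\ref{onB}) give $\Psi(z^\T Rz/(n\sigma^2))\leq C\eta$ on $\mathcal{B}$. Since $z^\T Rz/n\leq M_*+\eta$, we have $\sigma^2\leq M_*+C\sqrt\eta$ there. This finishes the proof of (b).

Finally, the definitions of $M_*$ and $\Delta_*$ give
\begin{equation*}
M\geq M_*+(\Delta(\theta)-\Delta)W(0),\qquad M\geq\sigma_0^2-(\Delta_*-\Delta)W(0).
\end{equation*}
With (\ref{onB}), these imply $\Delta(\theta)-\Delta\leq2\eta(\Delta_*-\Delta)/(\sigma_0^2-M_*-2\eta)$ on $\mathcal{B}$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:bounded}]
Now $g\to0$ uniformly. Suppose that $\chi<1$. Step 1 above holds with $[\gamma_1,\gamma_2]$ in place of $[1,2]$. In Step 2 only the edge has to be excluded, which (\ref{edge}) does. Hence (\ref{Glower}) holds, and $\sigma^2=\sigma_0^2+o_p(1)$ on $\mathcal{A}$. If $N\leq N_*$, (\ref{Glower}) gives $Q\leq CN_*$. If $N>N_*$, then $g/h=\gamma N^{-1/d}\to0$, and the end of Step 3 applies. The rate follows as before.

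Suppose that $\chi>1$. Choose $h$ with $\av{Wf}<\sigma_0^2$ at $g=0$. By (\ref{integral}), Lemma \ref{L:trace}(a,b) and dominated convergence, $D/n\leq\av{\log(1+\lambda_0)}+o(1)$, uniformly in $\gamma$ and locally uniformly in $h$. Also $1/(1+\lambda)\to1/(1+\lambda_0)$ uniformly. Thus (\ref{toeplitz}) and (\ref{LLN}) give (\ref{upper}), with the right side evaluated at $g=0$. A fixed small neighborhood of a value of $(\sigma^2,h)$ corresponds to $\tau^2$ of order $m^{2\upsilon}$, and has prior mass at least $e^{-C\log^2n}$. So the posterior concentrates on a set where $M_n\leq\sigma_0^2-c$. Since $g\leq1$, the lower bounds for $\|\hat\zeta-\zeta\|_n$ and $\|\hat\zeta-\zeta\|_{L_2(\Omega)}$ follow as in the proof of Theorem \ref{T:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:AR}]
We have $f(\omega)=\sigma_0^2(1-\phi^2)/(1-2\phi\cos\omega_1+\phi^2)$ and $\rho=(1+\phi)/(1-\phi)$. Part (a), and the case $\phi\leq0$ of (b), follow from Theorems \ref{T:main} and \ref{T:size}.

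Let $\phi>0$, $d=1$ and $\Phi(x)=e^{-|x|}$, and put $p=e^{-g}$. For $g>0$, $\lambda=r(1-p^2)/|1-pe^{i\omega}|^2$, and for $g=0$, $\lambda=h^2/|1-e^{i\omega}|^2$. Factorizing $1+\lambda$ gives
\begin{equation*}
W=\frac{|1-pe^{i\omega}|^2}{|1-qe^{i\omega}|^2}=\Big|1-b(1-q)\sum_{t\geq1}q^{t-1}e^{it\omega}\Big|^2,\qquad b=\frac{p-q}{1-q},
\end{equation*}
where $q$ ranges over $(0,p)$. So $(b,q)$ ranges over $(0,1)^2$ for $g>0$, and $b=1$ for $g=0$. Summing geometric series, we find $W(0)=(1-b)^2$ and $\av{Wf}/\sigma_0^2=1-2bA+b^2B$, where
\begin{equation*}
A=\frac{(1-q)\phi}{1-q\phi},\qquad B=\frac{(1-q)(1+q\phi)}{(1+q)(1-q\phi)},\qquad B-2A=\frac{(1-q)(1-2\phi-q\phi)}{(1+q)(1-q\phi)} .
\end{equation*}
At $b=1$ the ratio defining $\chi$ equals $2\phi/(1-q\phi)$. Hence $\chi=2\phi/(1-\phi)$, which is less than one for $\phi<1/3$ and greater than one for $\phi>1/3$.

Let $\phi\leq1/3$. Substituting $w=b/(1-b)$ and $v=(1-q)/(1+q)$ gives
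\begin{equation*}
\frac{\Delta_*}{\sigma_0^2}=\sup_{q,w}\{2Aw-(B-2A)w^2\}=\sup_{0<v<1}\frac{4\phi^2v}{\{1-\phi+v(1+\phi)\}\{1-3\phi+v(1-\phi)\}} .
\end{equation*}
The supremum is approached at $v^2=(1-3\phi)/(1+\phi)$, so
\begin{equation*}
\frac{\sqrt{\Delta_*}}{\sigma_0}=\frac{2\phi}{1-\phi+\sqrt{(1+\phi)(1-3\phi)}} .
\end{equation*}
This is the root $y\in(0,1]$ of $\phi=y/(1+y+y^2)$. The right side of this equation is increasing on $[0,1]$, so (b) follows from Theorem \ref{T:main}.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Altman, N. S. (1990). Kernel smoothing of data with correlated errors. \textit{J. Amer. Statist. Assoc.} 85, 749--759.
\item Cox, D. R. (1961). Prediction by exponentially weighted moving averages and related methods. \textit{J. Roy. Statist. Soc. B} 23, 414--422.
\item Diaconis, P. and M. Shahshahani (1981). Generating a random permutation with random transpositions. \textit{Z. Wahrsch. Verw. Gebiete} 57, 159--179.
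\item Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. \textit{Math. Comp.} 34, 441--463.
\item Gr\"unwald, P. and T. van Ommen (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \textit{Bayesian Anal.} 12, 1069--1103.
\item Hart, J. D. (1991). Kernel regression estimation with time series errors. \textit{J. Roy. Statist. Soc. B} 53, 173--187.
\item Kejzlar, V., M. Son, S. Bhattacharya and T. Maiti (2021). A fast and calibrated computer model emulator: an empirical Bayes approach. \textit{Stat. Comput.} 31. arXiv:2008.05021.
\item Kennedy, M. C. and A. O'Hagan (2001). Bayesian calibration of computer models. \textit{J. Roy. Statist. Soc. B} 63, 425--464.
\item Krivobokova, T. and G. Kauermann (2007). A note on penalized spline smoothing with correlated errors. \textit{J. Amer. Statist. Assoc.} 102, 1328--1337.
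\item Opsomer, J., Y. Wang and Y. Yang (2001). Nonparametric regression with correlated errors. \textit{Statist. Sci.} 16, 134--153.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Ann. Statist.} 10, 1040--1053.
\item Sung, C.-L., B. D. Barber and B. J. Walker (2022). Calibration of inexact computer models with heteroscedastic errors. \textit{SIAM/ASA J. Uncertain. Quantif.} 10. arXiv:1910.11518.
\item Szab\'o, B. T., A. W. van der Vaart and J. H. van Zanten (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. \textit{Electron. J. Stat.} 7, 991--1018.
\item Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. \textit{SIAM/ASA J. Uncertain. Quantif.} 8, 1310--1337.
\item Tuo, R., Y. Wang and C. F. J. Wu (2020). On the improved rates of convergence for Mat\'ern-type kernel ridge regression with application to calibration of computer models. \textit{SIAM/ASA J. Uncertain. Quantif.} 8, 1522--1547.
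\item Tuo, R. and C. F. J. Wu (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \textit{SIAM/ASA J. Uncertain. Quantif.} 4, 767--795.
\item Tuo, R. and C. F. J. Wu (2018). Prediction based on the Kennedy-O'Hagan calibration model: asymptotic consistency and other properties. \textit{Statist. Sinica} 28, 743--759. arXiv:1703.01326.
\item Tyrtyshnikov, E. E. (1996). A unifying approach to some old and new theorems on distribution and clustering. \textit{Linear Algebra Appl.} 232, 1--43.
\item Wendland, H. (2005). \textit{Scattered Data Approximation}. Cambridge University Press.
\item Whittle, P. (1954). On stationary processes in the plane. \textit{Biometrika} 41, 434--449.
\end{list}

\end{document}
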